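\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Identification-Transmission-Sensing Capacity-Distortion Theorem with Noiseless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gholamian, Mross, Ferrara, Jorswieck, and Deppe determined the rates at which a sender with noiseless feedback and randomized encoding can convey an identity and a message while estimating the channel states. Their theorem concerns finite memoryless channels with i.i.d.\ states, an averaged channel of positive capacity, vanishing error probabilities, and a constraint on the expected distortion. We give a short, self-contained proof of the whole theorem. The code hashes the fed-back output sequence directly, without first extracting uniform randomness from it. The converse selects the identity of largest output entropy and bounds both rates and the distortion through its average input distribution. The proof needs only basic properties of entropy and the inequalities of Markov, Chebyshev, and Fano. It uses no types, and it covers zero rates and boundary points without separate arguments.
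\end{abstract}

\section{Introduction}

In message transmission, the receiver must find out which message was sent~\cite{shannon}. In identification, it only answers whether a given candidate was sent, and Ahlswede and Dueck showed that doubly exponentially many candidates can then be accommodated~\cite{ad}.

Han and Verd\'u combined the two tasks by letting the transmitted message supply the randomness that identification needs~\cite{hv}. Noiseless feedback makes the channel noise available for the same purpose: on a discrete memoryless channel of positive capacity, the randomized identification capacity becomes the largest output entropy~\cite{adf}. Venkatesan and Anantharam solved the combined problem with feedback~\cite{va}.

Feedback also lets the sender estimate the state of the channel. This sensing task has been paired with transmission~\cite{kck} and with identification~\cite{labidi}. Gholamian, Mross, Ferrara, Jorswieck, and Deppe~\cite{its} treated all three tasks together and found the identification-transmission-sensing (ITS) capacity-distortion region, restated as Theorem~\ref{thm:main} below. Theirs is the only earlier proof known to us. It builds on three lemmas of~\cite{va}: a constant-composition code whose decoding sets are cut into almost equiprobable cells, an array with distant rows, and a trimming estimate for joint types under feedback. It also treats several degenerate cases separately and uses two diagonal arguments.

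We prove the same theorem, under the same assumptions, without importing these lemmas or any other coding theorem. Two observations shorten the argument.
\begin{itemize}
\item \emph{The shared randomness need not be uniform.} Hashing only requires that, outside an event of small probability, no single output sequence is too likely. One extra threshold in a greedy transmission code guarantees this. The output partition and the auxiliary random index of~\cite{its} are then unnecessary, and one construction reaches the corner point belonging to any admissible input distribution.
\item \emph{One identity suffices for the converse.} The transmission and distortion requirements hold for every identity, while the number of identities is controlled by the largest of their output entropies. The identity attaining this maximum therefore yields one input distribution that meets all three constraints. There is no need to follow the empirical distortion and mutual information of individual input sequences.
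\end{itemize}

The underlying techniques are classical. The two-phase code and the counting of trimmed decoding sets come from~\cite{adf}; see~\cite{survey} for an account of that converse. Lemma~\ref{lem:code} is Feinstein's maximal-code argument~\cite{feinstein}. Lemma~\ref{lem:hash} is a weighted form of the hashing in~\cite{adf,va}, proved by greedy selection in the manner of~\cite{gilbert,winter}. Lemma~\ref{lem:count} follows Ahlswede's method of proving weak converses with feedback from a relation between entropy and set size~\cite{gtit}. The symbolwise estimator is that of~\cite{kck,its}. What we add is their arrangement into a short proof of the joint theorem.

Section~II recalls the model and the theorem. Section~III proves four lemmas, Section~IV deduces the theorem from them, and Section~V closes with a comment on the scope of the method.

\section{System Model and Main Result}

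We use the model of~\cite{its}. The channel $W_S(y|x,s)$ has finite input, state, and output alphabets $\mathcal X$, $\mathcal S$, and $\mathcal Y$. The states are i.i.d.\ with a known law $P_S$, and neither terminal observes them. The averaged channel is
\[
\bar W(y|x):=\sum_{s}P_S(s)W_S(y|x,s).
\]
For an input distribution $P\in\mathcal P(\mathcal X)$, we write $P\bar W$ for the output distribution and put
\[
H(\bar W|P):=\sum_xP(x)H\bigl(\bar W(\cdot|x)\bigr),\qquad
I(P;\bar W):=H(P\bar W)-H(\bar W|P).
\]
Let $P_{S|X,Y}(s|x,y):=P_S(s)W_S(y|x,s)/\bar W(y|x)$, with an arbitrary distribution chosen when $\bar W(y|x)=0$. Logarithms are binary, and $[k]:=\{1,\dots,k\}$.

\subsection{Feedback}

Let $\mathcal F_n$ be the set of tuples $f=(f_1,\dots,f_n)$ of maps $f_t:\mathcal Y^{t-1}\to\mathcal X$. Under a randomized feedback strategy $Q_F\in\mathcal P(\mathcal F_n)$, the sender draws $F\sim Q_F$ independently of the states and sends $X_t=F_t(Y^{t-1})$. With $x_t=f_t(y^{t-1})$, the law of $(F,S^n,Y^n)$ is
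\begin{equation}\label{eq:law}
Q_F(f)\prod_{t=1}^nP_S(s_t)W_S(y_t|x_t,s_t)
=Q_F(f)\,\bar W^n(y^n|f)\prod_{t=1}^nP_{S|X,Y}(s_t|x_t,y_t),
\end{equation}
where $\bar W^n(y^n|f):=\prod_t\bar W(y_t|x_t)$.

\subsection{Sensing}

Fix $d:\mathcal S\times\mathcal S\to[0,\infty)$. An estimator $h:\mathcal X^n\times\mathcal Y^n\to\mathcal S^n$ produces $\hat S^n=h(X^n,Y^n)$, and its distortion is $\frac1n\sum_t\mathbb E[d(S_t,\hat S_t)]$. Let $h^\star(x,y)$ be a value of $\hat s$ that minimizes $\sum_sP_{S|X,Y}(s|x,y)d(s,\hat s)$, and put
\[
d^\star(x):=\sum_{s,y}P_S(s)W_S(y|x,s)\,d\bigl(s,h^\star(x,y)\bigr),\qquad
d^\star(P):=\sum_xP(x)d^\star(x).
\]

\subsection{Identification, Transmission, and Sensing}

\begin{definition}
An $(n,N,M,\lambda_1,\lambda_2,D)$ randomized ITS code has an estimator $h$ and, for each identity $\alpha\in[N]$ and message $m\in[M]$, a strategy $Q_F(\cdot|\alpha,m)$ and a set $\mathcal D_{\alpha,m}\subseteq\mathcal Y^n$. For fixed $\alpha$ these sets are pairwise disjoint, and $\mathcal D_\alpha$ denotes their union. For all $\alpha$ and all $\alpha'\ne\alpha$, we require
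\begin{align}
\frac1M\sum_{m}\sum_fQ_F(f|\alpha,m)\,\bar W^n(\mathcal D_{\alpha,m}^c|f)&\le\lambda_1,\label{eq:e1}\\
\frac1M\sum_{m}\sum_fQ_F(f|\alpha,m)\,\bar W^n(\mathcal D_{\alpha'}|f)&\le\lambda_2.\label{eq:e2}
\end{align}
In addition, $h$ must have distortion at most $D$ under each $Q_F(\cdot|\alpha,m)$.
\end{definition}

\begin{definition}\label{def:ach}
A pair $(R_{\mathrm{ID}},R_{\mathrm T})$ of nonnegative rates is achievable at distortion $D$ if there are $(n,N_n,M_n,\lambda_{1,n},\lambda_{2,n},D_n)$ randomized ITS codes with $\lambda_{1,n},\lambda_{2,n}\to0$ and
\[
\limsup_{n\to\infty}D_n\le D,\qquad
\liminf_{n\to\infty}\frac{\log\log N_n}{n}\ge R_{\mathrm{ID}},\qquad
\liminf_{n\to\infty}\frac{\log M_n}{n}\ge R_{\mathrm T}.
\]
These pairs form the region $\mathcal C^{\mathrm r}_{\mathrm{ID,T}}(D)$. The supremum of $R_{\mathrm{ID}}$ in this region for a given $R_{\mathrm T}$ is denoted by $C^{\mathrm r}_{\mathrm{ID,T}}(R_{\mathrm T},D)$.
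\end{definition}

\begin{theorem}[{\cite[Theorem~1]{its}}]\label{thm:main}
Suppose that $\max_PI(P;\bar W)>0$ and $D\ge\min_xd^\star(x)$, and let $\mathcal P_D:=\{P\in\mathcal P(\mathcal X):d^\star(P)\le D\}$. Then
\begin{equation}\label{eq:region}
\mathcal C^{\mathrm r}_{\mathrm{ID,T}}(D)=\bigcup_{P\in\mathcal P_D}
\bigl\{(R_{\mathrm{ID}},R_{\mathrm T}):0\le R_{\mathrm{ID}}\le H(P\bar W),\ 0\le R_{\mathrm T}\le I(P;\bar W)\bigr\}.
\end{equation}
Consequently, whenever $0\le R_{\mathrm T}\le\max_{P\in\mathcal P_D}I(P;\bar W)$,
\begin{equation}\label{eq:function}
C^{\mathrm r}_{\mathrm{ID,T}}(R_{\mathrm T},D)=\max\bigl\{H(P\bar W):P\in\mathcal P_D,\ I(P;\bar W)\ge R_{\mathrm T}\bigr\}.
\end{equation}
\end{theorem}

\section{Auxiliary Lemmas}

The first lemma bounds the output entropy, the information, and the distortion of a strategy in terms of one input distribution.

\begin{lemma}\label{lem:single}
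For any randomized feedback strategy, let $\bar P:=\frac1n\sum_tP_{X_t}$, where $P_{X_t}$ is the law of $X_t$. Then
\[
H(Y^n)\le nH(\bar P\bar W),\qquad I(F;Y^n)\le nI(\bar P;\bar W).
\]
Every estimator has distortion at least $d^\star(\bar P)$, and $\hat S_t=h^\star(X_t,Y_t)$ attains this value.
\end{lemma}

\begin{proof}
By \eqref{eq:law}, the law of $Y_t$ given $(F,Y^{t-1})$ is $\bar W(\cdot|X_t)$. Subadditivity, concavity, and the chain rule for entropy give
\[
H(Y^n)\le\sum_tH(P_{X_t}\bar W)\le nH(\bar P\bar W),\qquad
H(Y^n|F)=\sum_tH(\bar W|P_{X_t})=nH(\bar W|\bar P).
\]
Subtracting yields the bound on $I(F;Y^n)$. Again by \eqref{eq:law}, the law of $S_t$ given $(F,Y^n)$ is $P_{S|X,Y}(\cdot|X_t,Y_t)$. Since $\hat S_t$ is a function of $(F,Y^n)$, the choice $h^\star(X_t,Y_t)$ minimizes $\mathbb E[d(S_t,\hat S_t)]$, and the minimum is $d^\star(P_{X_t})$. Now average over $t$.
\end{proof}

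The second lemma gives a transmission code in which every correctly decoded output sequence has small probability. From now on, $\eta_n:=n^{-1/4}$.

\begin{lemma}\label{lem:code}
Fix $P\in\mathcal P(\mathcal X)$. For all large $n$, there are $M\ge2^{n(I(P;\bar W)-2\eta_n)}$ words $c_m\in\mathcal X^n$ and pairwise disjoint sets $C_m\subseteq\mathcal Y^n$ such that, for each $m\in[M]$,
\begin{align}
\bar W^n(C_m|c_m)&\ge1-2\eta_n,\label{eq:reliable}\\
\frac1n\sum_td^\star(c_{m,t})&\le d^\star(P)+\eta_n,\label{eq:cost}\\
\frac1M\bar W^n(y^n|c_m)&\le2^{-n(H(P\bar W)-3\eta_n)}\qquad\text{for all }y^n\in C_m.\label{eq:atoms}
\end{align}
\end{lemma}

\begin{proof}
Write $\eta=\eta_n$, $I=I(P;\bar W)$, and $P_Y=P\bar W$. For $x^n\in\mathcal X^n$, let $T(x^n)$ be the set of $y^n$ for which all three of the conditions
\[
\frac1n\sum_td^\star(x_t)\le d^\star(P)+\eta,\qquad
\bar W^n(y^n|x^n)\le2^{-n(H(\bar W|P)-\eta)},\qquad
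P_Y^n(y^n)\le2^{-n(I-\eta)}\bar W^n(y^n|x^n)
\]
hold. Draw the pairs $(X_t,Y_t)$ i.i.d.\ from $P(x)\bar W(y|x)$. Each condition fails only if an average of $n$ bounded i.i.d.\ variables is more than $\eta$ away from its mean; the variables are $d^\star(X_t)$, $-\log\bar W(Y_t|X_t)$, and $\log(\bar W(Y_t|X_t)/P_Y(Y_t))$, respectively. By Chebyshev's inequality, $\Pr\{Y^n\notin T(X^n)\}=O(n^{-1/2})$. Take $n$ so large that this probability is at most $\eta$ and that $2^{-n\eta}\le\eta<1/2$.

Choose pairs $(c_m,C_m)$ one after another, for as long as possible, such that $C_m\subseteq T(c_m)$ is disjoint from the earlier sets and \eqref{eq:reliable} holds. The sets $C_m$ are nonempty, so the process stops, say with $M$ pairs and $U=\bigcup_mC_m$. At that point $\bar W^n(T(x^n)\setminus U|x^n)<1-2\eta$ for every $x^n$. Averaging over $X^n$ and applying the third condition on each $C_m$, we get
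\[
1-\eta\le\Pr\{Y^n\in T(X^n)\}\le1-2\eta+P_Y^n(U)\le1-2\eta+M2^{-n(I-\eta)}.
\]
Hence $M\ge\eta2^{n(I-\eta)}\ge2^{n(I-2\eta)}$. The first condition gives \eqref{eq:cost}, because $T(c_m)\ne\emptyset$. The second condition and the bound on $M$ give \eqref{eq:atoms}, because $I+H(\bar W|P)=H(P\bar W)$.
\end{proof}

The third lemma shows that a bound such as \eqref{eq:atoms} is all that hashing requires.

\begin{lemma}\label{lem:hash}
Let $K>0$ be real and let $J$ be a positive integer. Let $\nu$ be a measure on a finite set $\Omega$ with $\nu(\Omega)\le1$ and $\nu(\omega)\le1/K$ for every $\omega\in\Omega$. Then there are $N=\lceil2^{K/J}\rceil$ maps $g_\alpha:\Omega\to[J]$ such that
\[
\nu\{\omega:g_\alpha(\omega)=g_{\alpha'}(\omega)\}\le3/J\qquad\text{for all }\alpha\ne\alpha'.
\]
\end{lemma}

\begin{proof}
Fix $g:\Omega\to[J]$, and let $G:\Omega\to[J]$ have independent uniform values. Since $2^u\le1+u$ for $0\le u\le1$,
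\[
\mathbb E\,2^{K\nu\{G=g\}}
=\prod_\omega\Bigl(1+\frac{2^{K\nu(\omega)}-1}{J}\Bigr)
\le\prod_\omega\Bigl(1+\frac{K\nu(\omega)}J\Bigr)
\le e^{K/J}\le2^{2K/J}.
\]
By Markov's inequality, $\nu\{G=g\}$ exceeds $3/J$ with probability at most $2^{-K/J}$. As long as fewer than $2^{K/J}$ maps have been chosen, the union bound therefore shows that some realization of $G$ can be added to them.
\end{proof}

The last lemma plays the role of Fano's inequality for identification.

\begin{lemma}\label{lem:count}
Let $N\ge2$, and let $\mu_1,\dots,\mu_N$ be distributions on a finite set $\Omega$, each of entropy at most $H_0$. Suppose that sets $\mathcal D_\alpha\subseteq\Omega$ satisfy $\mu_\alpha(\mathcal D_\alpha)\ge1-\lambda_1$ and $\mu_\alpha(\mathcal D_{\alpha'})\le\lambda_2$ for all $\alpha\ne\alpha'$, where $\lambda_1+\lambda_2<1$. Then
\[
\log\log N\le\frac{H_0+1}{1-\lambda_1-\lambda_2}+\log\log|\Omega|.
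\]
\end{lemma}

\begin{proof}
Put $k:=(H_0+1)/(1-\lambda_1-\lambda_2)$ and $\mathcal D_\alpha^\star:=\{\omega\in\mathcal D_\alpha:\mu_\alpha(\omega)\ge2^{-k}\}$. Under $\mu_\alpha$, the variable $-\log\mu_\alpha(\omega)$ is nonnegative and has mean at most $H_0$. Markov's inequality gives, for $\alpha'\ne\alpha$,
\[
\mu_\alpha(\mathcal D_\alpha^\star)\ge1-\lambda_1-H_0/k>\lambda_2\ge\mu_\alpha(\mathcal D_{\alpha'}^\star).
\]
Thus the sets $\mathcal D_\alpha^\star$ are nonempty and pairwise distinct. Each has at most $2^k$ elements, so it is the set of entries of some list of $\lfloor2^k\rfloor$ elements of $\Omega$. Therefore $N\le|\Omega|^{2^k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Code Construction}

Fix $P\in\mathcal P_D$. By Definition~\ref{def:ach}, lowering the rates preserves achievability, so it suffices to achieve the corner point $(H(P\bar W),I(P;\bar W))$. For a large blocklength $n$, put $r:=\lceil\sqrt n\rceil$ and $\ell:=n-r$.

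Lemma~\ref{lem:code}, applied to $P$ at length $\ell$, gives a message code $(c_m,C_m)_{m\in[M]}$. Applied at length $r$ to a fixed distribution of positive mutual information, it gives at least $n$ codewords once $n$ is large. We keep $n$ of them as a tag code $(u_j,\widetilde C_j)_{j\in[n]}$.

Define a measure on $\mathcal Y^\ell$ by
\[
\nu(y^\ell):=\frac1M\bar W^\ell(y^\ell|c_m)\quad\text{if }y^\ell\in C_m,
\]
and $\nu(y^\ell):=0$ outside $\bigcup_mC_m$. Its total mass is at most one. By \eqref{eq:atoms}, Lemma~\ref{lem:hash} applies with $K=2^{\ell(H(P\bar W)-3\eta_\ell)}$ and $J=n$. It provides $N=\lceil2^{K/n}\rceil$ maps $g_\alpha:\mathcal Y^\ell\to[n]$.

\paragraph{Phase I (message)}
Given $(\alpha,m)$, the sender transmits $c_m$ and learns the output $y^\ell$ through the feedback link.

\paragraph{Phase II (tag)}
The sender transmits $u_j$ with $j=g_\alpha(y^\ell)$.

\paragraph{Decoding}
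The decoding sets are
\[
\mathcal D_{\alpha,m}:=\bigl\{(y^\ell,\tilde y^r):y^\ell\in C_m,\ \tilde y^r\in\widetilde C_{g_\alpha(y^\ell)}\bigr\}.
\]
For fixed $\alpha$, they inherit disjointness from the sets $C_m$.

\subsection{Achievability}

\paragraph{Error probability of the first kind}
Apply \eqref{eq:reliable} in each phase. When $(\alpha,m)$ is sent, the output falls outside $\mathcal D_{\alpha,m}$ with probability at most $\lambda_{1,n}:=2\eta_\ell+2\eta_r$, which tends to zero.

\paragraph{Error probability of the second kind}
Let $\alpha'\ne\alpha$. An output in $\mathcal D_{\alpha,m}\cap\mathcal D_{\alpha'}$ has $y^\ell\in C_m$ and, since the sets $\widetilde C_j$ are disjoint, also $g_\alpha(y^\ell)=g_{\alpha'}(y^\ell)$. The left side of \eqref{eq:e2} is therefore at most
\[
\lambda_{1,n}+\frac1M\sum_m\bar W^\ell\bigl(C_m\cap\{g_\alpha=g_{\alpha'}\}\,\big|\,c_m\bigr)
=\lambda_{1,n}+\nu\{g_\alpha=g_{\alpha'}\}
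\le\lambda_{1,n}+\frac3n\to0.
\]

\paragraph{Sensing distortion}
Use the estimator $\hat S_t=h^\star(X_t,Y_t)$. By Lemma~\ref{lem:single} and \eqref{eq:cost}, its distortion for every pair $(\alpha,m)$ is at most
\[
d^\star(P)+\eta_\ell+\frac rn\max_xd^\star(x)\to d^\star(P)\le D.
\]

\paragraph{Rates}
Since $\ell/n\to1$,
\begin{align*}
\frac{\log M}{n}&\ge\frac\ell n\bigl(I(P;\bar W)-2\eta_\ell\bigr)\to I(P;\bar W),\\
\frac{\log\log N}{n}&\ge\frac\ell n\bigl(H(P\bar W)-3\eta_\ell\bigr)-\frac{\log n}{n}\to H(P\bar W).
\end{align*}
This proves the inclusion $\supseteq$ in \eqref{eq:region}. No step required $I(P;\bar W)$ or $H(\bar W|P)$ to be positive.

\begin{remark}
Definition~\ref{def:ach} does not prescribe the exact number of messages, but any number $M'\le M$ can be obtained. Form $M'$ disjoint groups of $\lfloor M/M'\rfloor$ messages, encode a group by a uniformly chosen member, and merge the decoding sets within each group. The bounds on the first error and on the distortion are unchanged, because they hold for each message. At least half of the messages are used, so the bound on the second error at most doubles.
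\end{remark}

\subsection{Converse Proof}

Consider codes that achieve $(R_{\mathrm{ID}},R_{\mathrm T})$ at distortion $D$, and take $n$ so large that $N_n\ge2$ and $\lambda_{1,n}+\lambda_{2,n}<1$. Let the message $\mathsf M$ be uniform on $[M_n]$. Identity $\alpha$ then uses the randomized feedback strategy $\frac1{M_n}\sum_mQ_F(\cdot|\alpha,m)$; call its output distribution $\mu_\alpha$. Conditions \eqref{eq:e1} and \eqref{eq:e2} imply $\mu_\alpha(\mathcal D_\alpha)\ge1-\lambda_{1,n}$ and $\mu_\alpha(\mathcal D_{\alpha'})\le\lambda_{2,n}$ for $\alpha'\ne\alpha$.

Fix an identity $\alpha$ that maximizes $H(\mu_\alpha)$. Apply Lemma~\ref{lem:single} to its strategy, and denote the resulting distribution $\bar P$ by $P_n$. The distortion of this strategy is an average over $m$ of values at most $D_n$, so
\begin{equation}\label{eq:c1}
d^\star(P_n)\le D_n.
\end{equation}
The disjoint sets $\mathcal D_{\alpha,m}$ recover $\mathsf M$ with error probability at most $\lambda_{1,n}$, and $\mathsf M-F-Y^n$ is a Markov chain. Fano's inequality thus gives
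\begin{equation}\label{eq:c2}
(1-\lambda_{1,n})\log M_n\le I(\mathsf M;Y^n)+1\le I(F;Y^n)+1\le nI(P_n;\bar W)+1.
\end{equation}
By the choice of $\alpha$, every identity has output entropy at most $nH(P_n\bar W)$. Lemma~\ref{lem:count} with $\Omega=\mathcal Y^n$ gives
\begin{equation}\label{eq:c3}
\log\log N_n\le\frac{nH(P_n\bar W)+1}{1-\lambda_{1,n}-\lambda_{2,n}}+\log\bigl(n\log|\mathcal Y|\bigr).
\end{equation}

Since $\mathcal P(\mathcal X)$ is compact, $P_n$ converges to some $P$ along a subsequence. Divide \eqref{eq:c2} and \eqref{eq:c3} by $n$ and pass to the limit in \eqref{eq:c1}--\eqref{eq:c3} along this subsequence. By continuity,
\[
d^\star(P)\le D,\qquad R_{\mathrm T}\le I(P;\bar W),\qquad R_{\mathrm{ID}}\le H(P\bar W).
\]
This proves \eqref{eq:region}. Formula \eqref{eq:function} follows, since its constraint set is nonempty and compact and $H(P\bar W)$ is continuous in $P$. \hfill$\square$

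\section{Conclusion and Future Work}

For finite memoryless channels with i.i.d.\ states, noiseless feedback, and an averaged channel of positive capacity, the ITS region of~\cite{its} rests on two facts about the output distribution under a uniform message. Small point probabilities permit many identities, and small entropy rules them out. The transmission rate follows from the arguments of Feinstein and Fano, and sensing enters only through the input cost $d^\star$.

Like the theorem itself, our proof determines the region only for vanishing errors. The bounds \eqref{eq:c1}--\eqref{eq:c3} hold at every blocklength when $N_n\ge2$ and $\lambda_{1,n}+\lambda_{2,n}<1$, but we do not claim that they are tight for fixed positive errors. That regime is a natural subject for further study.

\end{document}
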